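# The Exact Price of Unknown Variances for LLM-as-Judge on a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM judge gives random scores, so each of $K$ prompt-response pairs must be queried repeatedly within a total budget $B$. For Gaussian scores with unknown variances summing to $S$, Saha, Wagde and Kveton (2026) bound the worst-case estimation error by $O(\sqrt{S\log(4KB/\delta)/B})$ with probability $1-\delta$.

We give an index rule with error $O(\sqrt{S(H+\log(1/\delta))/B})$ whenever $B\ge16K\log(K/\delta)$. Here $H\le\log K$ is the entropy of the normalized variances. This rate is optimal for every variance profile, and the rule asymptotically attains the optimal constant $\sqrt2$.

The same rule is asymptotically optimal at smaller budgets. For fixed $\delta$, as $K\to\infty$ and $B/K\to\infty$, it attains the minimax squared error, which we show is
$$\frac SK\Big((K/\delta)^{(2+o(1))K/B}-1\Big).$$
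Thus unknown variances cost exactly a factor $(e^r-1)/r$ in squared error when $2K\log(K/\delta)/B\to r$.

## 1 Introduction

Consider a benchmark of ten thousand responses, with a few dozen judge calls available per response. Some responses receive almost the same score on every call, and others do not. The calls should go to the noisy responses, but these can only be found by spending calls.

Saha, Wagde and Kveton [1] posed this as a bandit problem. Their main theorem states that, for Gaussian scores, their algorithm ROBIN-HOOD satisfies
$$\max_i|\hat s_i-s_i|=O\left(\sqrt{\frac SB\log\frac{4KB}{\delta}}\right),\qquad S=\sum_i\sigma_i^2,\tag{1}$$
with probability $1-\delta$. The algorithm first spends $16\log(4KB/\delta)$ queries on every pair.

Lee et al. [2] extended the problem to several judges and $\ell_p$ losses, with bounded scores as their main model. For one judge and $p=\infty$, their upper bound has leading term $\sqrt{2S\log(4K/\delta)/B}$ as $B\to\infty$. Their lower bound has order $\sqrt{S\log(1/\delta)/B}$, which leaves a gap of $\sqrt{\log K}$.

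Two questions remain. What is the correct logarithmic factor for a given variance profile? And what does it cost to learn the variances when the budget per pair is modest? We answer both in the Gaussian model of (1).

**Informal Problem Statement.** Using $B$ adaptive queries to $K$ Gaussian sources with unknown means and variances, make the largest error among the $K$ estimated means as small as possible at confidence $1-\delta$.

**Contributions.** Let $H$ be the entropy of $(\sigma_i^2/S)_i$. Write $h=H+\log(1/\delta)$ and $L=\log(K/\delta)$.

- **(C1). Algorithm Design (Sec. 4.1).** Our rule TUCK needs two initial queries per pair. Its inputs are $K$, $B$ and $\delta$, and its guarantee holds for all $B\ge16(K+\log(1/\delta))$.
- **(C2). The Optimal Rate for Every Profile (Thms. 2 and 4).** For $B\ge16KL$, TUCK replaces $\log(4KB/\delta)$ in (1) by $h$. This range contains every budget at which ROBIN-HOOD can finish its exploration. No algorithm has a better rate, even with known variances. For $\sigma_i^2\propto i^{-2}$, for example, $H$ is bounded and the factor $\sqrt{\log(KB)}$ disappears.
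- **(C3). The Optimal Budget, with its Constant (Cor. 9).** We identify an explicit function $T(\sigma,\varepsilon)$ that is, to first order, the locally minimax budget for accuracy $\varepsilon$. TUCK attains it.
- **(C4). The Exact Price of Unknown Variances (Cor. 10).** We determine the minimax error, including at budgets far below $KL$. The known-variance error is attainable in order when $B=\Omega(KL)$, and with its constant when $B/(KL)\to\infty$. Both thresholds are sharp.

**Related Work.** The closest papers are [1, 2]. The active-learning literature [3, 4, 5] studies per-arm criteria such as $\max_i\sigma_i^2/n_i$. These involve no simultaneous guarantee over arms, so entropy plays no role there.

Zhou and Tian [6] used variance entropy, and the confidence split of Sec. 3.1, for top-$m$ identification with known variances. Their lower bound also has a duality step. Gap entropy [7] is a similar earlier idea. Jacobovic and Zuk [8] conjectured that two-stage selection procedures should take order $\log K$ first-stage samples per population.

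Several of our ingredients are classical:

- The information rate $\frac12\log(1+\varepsilon^2/\sigma^2)$ and the exponential shape of our index come from normal bandits with unknown variances [9, 10, 11].
- A confidence level involving $\log(B/n_i)$ comes from MOSS [12].
- Separating sample means from variance-based sampling decisions goes back to Stein and Robbins [13].
- Our potential combines the method of mixtures [14] with the linear drift familiar from the Shiryaev–Roberts statistic.

## 2 Problem Setup

**Notation.** Logarithms are natural, $K\ge2$ and $0<\delta\le1/4$. For larger $\delta$ one can run the algorithm at $1/4$. Put
$$\lambda_i=\frac{\sigma_i^2}{S},\qquad h=\sum_i\lambda_i\log\frac1{\delta\lambda_i},\qquad L=\log\frac K\delta,\qquad A=K+\log\frac1\delta .$$
Then $1<h\le L\le A\le KL$. Let $\psi(r)=(e^r-1)/r$, with $\psi(0)=1$.

**Problem Setting.** Pair $i$, called Arm-$i$, has scores $X_{i,1},X_{i,2},\dots$ with law $\mathcal N(s_i,\sigma_i^2)$ and $\sigma_i>0$. All scores are independent. An algorithm makes at most $B$ adaptive, possibly randomized, pulls and outputs $\hat s$. We write $n_i$ for its final number of pulls of Arm-$i$.

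We use three standard facts, valid for $z\ge0$.

- **(F1)** A standard normal $Z$ has $\mathbb P(|Z|\ge z)\le e^{-z^2/2}$.
- **(F2)** If $Q\sim\chi^2_k$, then $\mathbb P(\sqrt Q\ge\sqrt k+z)\le e^{-z^2/2}$. This follows from [15, Lemma 1].
- **(F3)** (Ville) A nonnegative supermartingale starting at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$.

### 2.1 Objective and Performance Metric

The worst-case estimation error is $\mathrm{WCE}=\max_i|\hat s_i-s_i|$. An algorithm is *$(\varepsilon,\delta)$-correct* on an instance if $\mathbb P(\mathrm{WCE}\ge\varepsilon)\le\delta$.

For a positive vector $w$ with sum $W$, define
$$\Phi(w)=\sum_iw_i\log\frac{W}{\delta w_i}=\min_{p}\sum_iw_i\log\frac1{\delta p_i}.\tag{2}$$
The minimum is over probability vectors, and the equality is Gibbs' inequality. Note that $\Phi(w)\ge W$.

**Definition (Budget Complexity).** For $\varepsilon>0$, let
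$$w_i=\frac{2}{\log(1+\varepsilon^2/\sigma_i^2)},\qquad W=W(\sigma,\varepsilon)=\sum_iw_i,\qquad T=T(\sigma,\varepsilon)=\Phi(w).\tag{3}$$

**Lemma 1 (Properties of the Complexity).**

1. $W\ge2S/\varepsilon^2$ and $T\ge hW$.
2. For every $g\in[h,L]$,
$$\max\{T,gW\}\le\frac{2K(L+1)}{\log\Big(1+\frac{K(L+1)\varepsilon^2}{S(g+1)}\Big)}.$$
3. Adding $\varepsilon^2$ to $\sigma_i^2$ increases $w_i$ by an amount $\Delta_i\le\min\{3,\ w_i\varepsilon^2/\sigma_i^2\}$.

The proof is in App. A.

## 3 Warm-Up: The Optimal Error with Known Variance

We first establish the benchmark against which unknown variances are measured.

### 3.1 Algorithm Description

Following [6], give Arm-$i$ the failure probability $\delta\lambda_i$. For $B>K$, take
$$n_i=\Big\lceil\frac{(B-K)\lambda_i}{h}\log\frac1{\delta\lambda_i}\Big\rceil$$
pulls and output the sample means. This uses at most $B$ pulls.

### 3.2 Performance Analysis

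**Theorem 2 (Known Variances).** Fix any profile $\sigma$.

(a) The allocation above is $(\varepsilon,\delta)$-correct for $\varepsilon^2=2Sh/(B-K)$.

(b) Suppose an adaptive algorithm, which may know $\sigma$, is $(\varepsilon,\delta)$-correct at $\sigma$ for all $s\in\{-\varepsilon,0,\varepsilon\}^K$. Then
$$\varepsilon^2\ \ge\ \max\Big\{1-\frac{27}{\sqrt h},\ \frac1{8h}\Big\}\,\frac{2Sh}{B}.$$

The maximum in (b) is bounded below by a positive absolute constant, and it tends to $1$ as $h\to\infty$.

*Proof Sketch.* Part (a) is a union bound. For (b), perturb a small random set of arms and bound the posterior probability that one of them is misestimated. The next lemma does this for general weights $w$, and we reuse it in Sec. 5.

**Lemma 3 (Hidden Perturbations).** Fix $\eta\in(0,1]$, positive weights $w_i$ with sum $W$, and $q_i\in(0,\eta/20]$. Let $P_i^0,P_i^+,P_i^-$ be Gaussian laws with means $0,\varepsilon,-\varepsilon$ such that
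$$\mathbb E_{P_i^0}\big[(dP_i^0/dP_i^\pm)^\eta\big]\le e^{\eta(1+\eta)/w_i}.\tag{4}$$
Draw independent types $\omega_i\in\{0,+,-\}$, with probability $q_i/2$ for each sign. Give Arm-$i$ the law $P_i^{\omega_i}$, and put $J=\{i:\omega_i\neq0\}$.

Let $\mathcal A$ be a family of sets, closed under taking subsets, with $\mathbb P(J\in\mathcal A)\ge3/4$. Let $\mathcal A^+$ consist of the sets obtained by adding at most one arm to a member of $\mathcal A$. If an algorithm is $(\varepsilon,\delta)$-correct for every $\omega$ with $J\in\mathcal A^+$, then
$$(1+\eta)B\ \ge\ (1-\eta)\Phi(w)-\frac{22W}{\eta}-\sum_iw_i\log\frac1{q_i}.$$

Full proofs of the lemma and the theorem are in App. B.

## 4 Main Algorithm: Optimal Allocation with Unknown Variance

### 4.1 TUCK: Algorithm Description

Let $V_{i,k}$ be the unbiased sample variance of the first $k+1$ scores of Arm-$i$. For real $k>0$, define the nonincreasing function
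$$\ell(k)=\Lambda\Big(\log\frac{B}{\delta\min\{k,B\}}\Big),\qquad \Lambda(u)=u+2\log u+6 .$$
The index of Arm-$i$ after $k+1$ pulls is
$$U_{i,k}=V_{i,k}\,y_k,\qquad y_k=e^{2\ell(k)/k}-1.\tag{5}$$

> **Algorithm 1. TUCK: T-index with Usage-weighted Confidence over K arms**
>
> **Input:** $K$, $B$, $\delta$.
> 1. Pull every arm twice.
> 2. Until $B$ pulls have been made, pull an arm with the largest current index (5), breaking ties by label.
> 3. Output the sample mean of each arm.

Only the pulled arm changes its index, so a heap gives $O(\log K)$ time per query.

**Key Algorithmic Ideas.** The index acts as a squared confidence radius.

**(i)** *Confidence is spent per query.* An arm with $k$ pulls receives failure probability about $\delta k/B$. These shares sum to about $\delta$ under any allocation. The entropy bound therefore emerges without estimating $H$.

**(ii)** *The mean and the variance are handled together.* For $k\gg\ell(k)$, the index is close to the usual $2V_{i,k}\ell(k)/k$. For smaller $k$, the exponential accounts for the joint event that the sample variance is low and the sample mean is wrong. We never need all variance estimates to be accurate at once.

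### 4.2 Performance Analysis of Algorithm 1

For $B\ge16A$ and $g\ge1$, define the effective budget
$$B_g=\frac{(\sqrt B-3\sqrt A)^2}{1+(3\log g+27)/g}.$$
Always $B/448\le B_g\le B$. Moreover $B_g/B\to1$ when $g\to\infty$ and $B/A\to\infty$. The parameter $g$ appears only in the analysis.

**Theorem 4 (Performance Analysis of TUCK).** Let $B\ge16(K+\log(1/\delta))$. On every Gaussian instance:

(a) TUCK is $(\varepsilon,\delta)$-correct whenever $\max\{T,gW\}\le B_g$ for some $g\ge1$. In particular, $T(\sigma,\varepsilon)\le B_h$ suffices.

(b) For each $g\in[h,L]$, with probability at least $1-\delta$,
$$\mathrm{WCE}^2\ <\ \frac{2S(g+1)}{B_g}\ \psi\!\left(\frac{2K(L+1)}{B_g}\right).\tag{6}$$

Taking $g=h$ gives, with an absolute implied constant,
$$\mathrm{WCE}=O\left(\sqrt{\frac{S\,(H+\log(1/\delta))}{B}}\right)\qquad\text{for all }B\ge16KL.$$
If $h\to\infty$ and $B/(KL)\to\infty$, the bound becomes $(1+o(1))\sqrt{2Sh/B}$. Theorem 2(b) matches both statements at every profile.

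*Proof Sketch.* Fix $\varepsilon$. On the infinite score sequences, define
$$N_i=\min\{k\ge1:U_{i,k}\le\varepsilon^2\},\qquad E=\Big\{\sum_i(N_i+1)\le B\Big\}.$$
Thus $E$ says that the budget suffices to bring each index down to $\varepsilon^2$ once. The greedy rule then does so, without knowing $\varepsilon$.

**Lemma 5 (Allocation Profile of TUCK).** The event $E$ occurs if and only if $n_i\ge N_i+1$ for all $i$.

The main step controls arms whose index drops too early. It uses a potential whose expected increase is at most $e$ per query, whichever arm is pulled.

**Lemma 6 (Confidence per Query).** $\mathbb P(\mathrm{WCE}\ge\varepsilon,\ E)\le\delta/2$.

Finally, we control the sum of the $N_i$ rather than each one separately.

**Lemma 7 (Total Query Demand).** If $B\ge16A$ and $\max\{T,gW\}\le B_g$ for some $g\ge1$, then $\mathbb P(E^c)\le\delta/2$.

Lemmas 6 and 7 give (a), and Lemma 1 turns (a) into (b). Full proofs are in App. C.

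**Remark 1 (Scope).** As in the main theorem of [1], the noise is Gaussian. Our proof uses the independence of sample means and sample variances, and we make no claim for other laws. The numerical constants are not optimized. For equal variances and very large $B$, (6) agrees to first order in $L$ with the leading term in [2]. The gains over that term come at uneven profiles and in the coverage of moderate budgets.

## 5 Lower Bounds: The Price of Unknown Variance

We now show that $T$ is necessary, even for an algorithm that knows almost all of the variances.

Let $\mathcal V_\eta(\sigma,\varepsilon)$ be the set of profiles $\tau$ with two properties:

- $\tau$ is obtained from $\sigma$ by adding $\varepsilon^2$ to the variances of at most $1+\eta\min\{K,S/\varepsilon^2\}$ arms.
- $T(\tau,\varepsilon)\le(1+3\eta)\,T(\sigma,\varepsilon)+3\log\frac2{\eta\delta}$.

The second property prevents the lower bound from relying on neighbours of much larger complexity.

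**Theorem 8 (Local Lower Bound).** Fix $\sigma$, $\varepsilon>0$ and $\eta\in(0,1]$. If an algorithm is $(\varepsilon,\delta)$-correct for all $\tau\in\mathcal V_\eta(\sigma,\varepsilon)$ and all $s\in\{-\varepsilon,0,\varepsilon\}^K$, then
$$B\ \ge\ (1-2\eta)\,T(\sigma,\varepsilon)-\frac{25\,W(\sigma,\varepsilon)}{\eta}-2K .$$

*Proof Sketch.* Apply Lemma 3 with $P_i^\pm=\mathcal N(\pm\varepsilon,\sigma_i^2+\varepsilon^2)$. The extra variance helps to hide the shifted mean. Few arms are perturbed, so the complexity barely changes. Full proofs for this section are in App. D.

**Corollary 9 (Locally Minimax Budget).** Consider any sequence of $(K,\sigma,\varepsilon,\delta)$ with $h\to\infty$ and $T/A\to\infty$, and put $\eta=h^{-1/2}$. The least budget at which some algorithm is $(\varepsilon,\delta)$-correct on all instances with profile in $\mathcal V_\eta(\sigma,\varepsilon)$ is
$$(1+o(1))\,T(\sigma,\varepsilon).$$
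TUCK attains this without knowing $\sigma$ or $\varepsilon$.

Next, let $\varepsilon_*$ be the infimum of those $\varepsilon$ for which some algorithm with budget $B$ is $(\varepsilon,\delta)$-correct on every instance of total variance at most $S$.

**Corollary 10 (Minimax Error).** Let $r=2KL/B$. If $K\to\infty$ and $r=o(\log K)$, then
$$\varepsilon_*^2=\frac SK\Big(e^{(1+o(1))r}-1\Big)=\frac SK\Big((K/\delta)^{(2+o(1))K/B}-1\Big),$$
and TUCK attains this. When $\log(1/\delta)=O(\log K)$, the condition on $r$ is just $B/K\to\infty$.

By Theorem 2, the corresponding known-variance value is $(1+o(1))\,2SL/B=(1+o(1))\,Sr/K$. The ratio of the two tends to $\psi(r_0)$ if $r\to r_0<\infty$, and to infinity if $r\to\infty$. At $B=2KL$, for instance, unknown variances multiply the minimax squared error by $e-1$ in the limit.

**Remark 2 (The Budget Range of (1)).** The main theorem of [1] is stated for $B>16K\log(4/\delta)$, although its exploration phase needs $B\ge16K\log(4KB/\delta)$. It should be read with the latter condition, because no algorithm satisfies (1) on the whole stated range.

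To see this, fix $\delta$ and take $B=K\lceil\sqrt{\log K}\rceil$. Then (1) would give squared error $O((S/K)\sqrt{\log K})$. Corollary 10 gives $(S/K)\,e^{(2+o(1))\sqrt{\log K}}$. The hard instances can be shifted and scaled so that their means lie in any given score interval.

## 6 Conclusions

Two quantities govern the worst-case error under Gaussian scores. The entropy of the variance profile sets the known-variance error. The ratio $K\log(K/\delta)/B$ sets the worst-case price of learning the variances. One index rule is asymptotically optimal in both respects.

**Future Directions.** Our sharp constants require $h\to\infty$, or $K\to\infty$ in the minimax statement. We do not determine the exact constant for bounded $h$, or the exact minimax error for bounded $B/K$. It would also be useful to find the analogue of $T$ for discrete rating scales and for several judges.

---

# Supplementary Material

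## A Appendix for Sec. 2

### A.1 Proof of Lemma 1

Let $\varphi(x)=1/\log(1+1/x)$, so that $w_i=2\varphi(\sigma_i^2/\varepsilon^2)$. With $v=\log(1+1/x)$,
$$\varphi'(x)=\frac1{x(x+1)v^2},\qquad\frac{d}{dx}\big[x(x+1)v^2\big]=v\big((2x+1)v-2\big)\ge0 .$$
The inequality follows from $\log(1+t)\ge2t/(2+t)$ for $t\ge0$. So $\varphi$ is increasing and concave, with $\varphi(0+)=0$. Consequently $\varphi$ is subadditive and $\varphi(x)/x$ is nonincreasing.

*Part 1.* The first claim follows from $\varphi(x)\ge x$. Put $p_i=w_i/W$. Both $p_i/\lambda_i$ and $\log(1/p_i)$ are nonincreasing when the arms are ordered by increasing variance. Chebyshev's association inequality under $\lambda$, followed by Gibbs' inequality, gives
$$\sum_ip_i\log\frac1{p_i}\ \ge\ \sum_i\lambda_i\log\frac1{p_i}\ \ge\ H .$$
Hence $T\ge hW$.

*Part 2.* Let $\alpha x+\beta$ be the tangent to $\varphi$ at $x_0=S(g+1)/(K(L+1)\varepsilon^2)$. Then $\alpha,\beta\ge0$ and $w_i\le2\alpha\sigma_i^2/\varepsilon^2+2\beta$.

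In (2), choose $p_i=(\lambda_i+1/K)/2$. This choice satisfies
$$\log\frac1{\delta p_i}\le1+\min\Big\{\log\frac1{\delta\lambda_i},\,L\Big\}.$$
Therefore
$$T\le\frac{2\alpha S(h+1)}{\varepsilon^2}+2\beta K(L+1),\qquad gW\le\frac{2\alpha Sg}{\varepsilon^2}+2\beta Kg .$$
Since $h\le g\le L$, both are at most $2K(L+1)(\alpha x_0+\beta)=2K(L+1)\varphi(x_0)$.

*Part 3.* We have $\varphi(x+1)-\varphi(x)\le\min\{\varphi(1),\varphi(x)/x\}$, and $2\varphi(1)=2/\log2<3$. ∎

## B Appendix for Sec. 3

### B.1 Proof of Lemma 3

Let $\mathcal D$ be the final transcript, including the algorithm's random seed. Let $R^\pm_{i,n}$ be the likelihood ratio of $P_i^\pm$ to $P_i^0$ on the first $n$ scores of Arm-$i$, and put
$$\bar R_{i,n}=1-q_i+\tfrac{q_i}2\big(R^+_{i,n}+R^-_{i,n}\big).$$
The likelihood of $\mathcal D$ is a product over arms, times a factor that does not depend on $\omega$. So the types are independent given $\mathcal D$, and
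$$\mathbb P(\omega_i=\pm\mid\mathcal D)=\frac{q_i}{2}\,\frac{R^\pm_{i,n_i}}{\bar R_{i,n_i}}.\tag{7}$$

Let $F_i=\{\hat s_i\ge0,\ \omega_i=-\}\cup\{\hat s_i<0,\ \omega_i=+\}$. On $F_i$ we have $\mathrm{WCE}\ge\varepsilon$. Put $f_i=\mathbb P(F_i\mid\mathcal D)>0$ and $f=\sum_if_i$.

**Step 1: correctness forces $f$ to be small.** Define
$$\pi_0=\mathbb P(\text{no }F_i\text{ occurs},\ J\in\mathcal A\mid\mathcal D),\qquad\pi_1=\mathbb P(\text{some }F_i\text{ occurs},\ J\in\mathcal A^+\mid\mathcal D).$$
By correctness, $\mathbb E\pi_1\le\delta$.

For each $i$, consider the event that $F_i$ occurs, no other $F_j$ occurs, and $J\setminus\{i\}\in\mathcal A$. These events are disjoint, and each is contained in the event defining $\pi_1$. By conditional independence and closure under subsets, the $i$-th has conditional probability at least $f_i\pi_0$. Thus $\pi_1\ge f\pi_0$.

It follows that $\mathbb P(J\in\mathcal A\mid\mathcal D)\le\pi_0+\pi_1\le(1+1/f)\pi_1$. Hence
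$$\mathbb E\Big[\mathbf 1(J\in\mathcal A)\frac f{1+f}\Big]\le\delta .$$
Since $4\delta/(1+4\delta)\ge2\delta$, we obtain
$$\mathbb P(J\in\mathcal A,\ f>4\delta)\le\tfrac12.\tag{8}$$

**Step 2: a small $f_i$ requires many pulls.** Define
$$\zeta_i=\max_\pm\,\sup_{n\ge0}\Big[-\log R^\pm_{i,n}-\frac{(1+\eta)n}{w_i}\Big]+\sup_{n\ge0}\log\bar R_{i,n}.$$
Both terms are nonnegative, as one sees by taking $n=0$.

Condition on $\omega_i=0$. By (4), each $(R^\pm_{i,n})^{-\eta}e^{-\eta(1+\eta)n/w_i}$ is a supermartingale. Also $\bar R_{i,n}$ is a martingale. By (F3), the two terms of $\zeta_i$ exceed $z$ with probabilities at most $2e^{-\eta z}$ and $e^{-z}$. So $\mathbb E[\zeta_i\mid\omega_i=0]\le3/\eta$.

By (7), almost surely for every $i\notin J$,
$$(1+\eta)n_i\ \ge\ w_i\Big(\log\frac1{f_i}-\log\frac2{q_i}-\zeta_i\Big).\tag{9}$$

**Step 3: sum over the unperturbed arms.** Put $d_i=\delta w_i/W$, so that $\Phi(w)=\sum_iw_i\log(1/d_i)$. By Markov's inequality, the bounds
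$$\sum_{i\in J}w_i\log\frac1{d_i}\le\eta\,\Phi(w),\qquad\sum_{i\notin J}w_i\zeta_i\le\frac{18W}\eta\tag{10}$$
fail with probabilities at most $1/20$ and $1/6$.

Combine these with (8) and $\mathbb P(J\notin\mathcal A)\le1/4$. Since $\frac1{20}+\frac16+\frac12+\frac14<1$, there is an outcome on which (9), (10) and $f\le4\delta$ all hold.

The inequality $\log t\le t-1$ gives
$$w_i\log\frac1{f_i}\ \ge\ w_i\log\frac1{d_i}+w_i-\frac{Wf_i}{\delta}.$$
Insert this into (9), use $\log2\le1$, and sum over $i\notin J$:
$$(1+\eta)B\ \ge\ (1-\eta)\Phi(w)-4W-\frac{18W}\eta-\sum_iw_i\log\frac1{q_i}.$$
Since $\eta\le1$, the lemma follows. ∎

### B.2 Proof of Theorem 2

(a) The allocation has $n_i\varepsilon^2/(2\sigma_i^2)\ge\log(1/(\delta\lambda_i))$. By (F1), Arm-$i$ fails with probability at most $\delta\lambda_i$. Sum over $i$.

(b) In this proof only, take $w_i=2\sigma_i^2/\varepsilon^2$. Then $W=2S/\varepsilon^2$ and $\Phi(w)=Wh$.

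Let $P_i^0=\mathcal N(0,\sigma_i^2)$ and $P_i^\pm=\mathcal N(\pm\varepsilon,\sigma_i^2)$. Under $P_i^0$, the variable $\log(dP_i^0/dP_i^\pm)$ has law $\mathcal N(1/w_i,2/w_i)$. So (4) holds with equality.

Apply Lemma 3 with $q_i=\eta/20$ and with $\mathcal A$ the family of all subsets. Using $\log(20/\eta)\le3/\eta$ and $(1-\eta)/(1+\eta)\ge1-2\eta$, we get
$$B\ge(1-2\eta)Wh-25W/\eta .$$
The choice $\eta=h^{-1/2}$ gives $B\ge(1-27/\sqrt h)\,Wh$.

For the other bound, start from the instance with all means $-\varepsilon$, and change the mean of Arm-$i$ to $+\varepsilon$. The event $\{\hat s_i<0\}$ has probability at least $3/4$ before the change and at most $1/4$ after it. By Pinsker's inequality, the KL divergence between the two transcripts is at least $1/2$.

By the chain rule, this divergence equals $4\,\mathbb E[n_i]/w_i$, with the expectation taken under the first instance. Summing over $i$ gives $B\ge W/8$. ∎

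## C Appendix for Sec. 4

Define the Helmert variables
$$Z_{i,j}=\frac{X_{i,1}+\dots+X_{i,j}-jX_{i,j+1}}{\sigma_i\sqrt{j(j+1)}},\qquad Q_{i,k}=\sum_{j=1}^kZ_{i,j}^2 .$$
By orthogonality, the $Z_{i,j}$ are independent standard normals and $V_{i,k}=\sigma_i^2Q_{i,k}/k$. Moreover, the mean of the first $n$ scores of Arm-$i$ is independent of $Z_{i,1},\dots,Z_{i,n-1}$. TUCK's sampling decisions depend on the scores only through the $Z_{i,j}$.

### C.1 Proof of Lemma 5

If $n_i\ge N_i+1$ for all $i$, summing gives $E$.

Conversely, suppose $n_j\le N_j$ for some $j$. Then the index of Arm-$j$ exceeds $\varepsilon^2$ at all times after initialization. An Arm-$i$ with exactly $N_i+1$ pulls has index at most $\varepsilon^2$, so it is not pulled again. Hence $n_i\le N_i+1$ for all $i$, with strict inequality at $j$. This gives $B<\sum_i(N_i+1)$. ∎

### C.2 Proof of Lemma 6

**Step 1: separate the means from the allocation.** Fix a possible count vector $\nu$. The event $\{n=\nu\}$ is determined by the variables $(Z_{i,j}:i\in[K],\ j\le\nu_i-1)$. By Lemma 5, so is $E\cap\{n=\nu\}$.

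This event is therefore independent of the mean of the first $\nu_i$ scores of Arm-$i$. Apply (F1), and sum over $i$ and $\nu$:
$$\mathbb P(\mathrm{WCE}\ge\varepsilon,\ E)\le\mathbb E\Big[\mathbf 1_E\sum_ie^{-n_i\varepsilon^2/(2\sigma_i^2)}\Big]\le\mathbb E\Big[\mathbf 1_E\sum_ie^{-y_{N_i}Q_{i,N_i}/2}\Big].\tag{11}$$
The second inequality uses $n_i\ge N_i$ and $\varepsilon^2\ge U_{i,N_i}=\sigma_i^2y_{N_i}Q_{i,N_i}/N_i$.

**Step 2: a potential with bounded drift.** For $z>0$ and integers $k\ge0$, put
$$M_{i,k}(z)=\exp\Big(\frac kz-\frac{(e^{2/z}-1)\,Q_{i,k}}2\Big),\qquad G_{i,k}=\int_0^kM_{i,k}(z)\,dz .$$
Let $\mathcal F^i_k$ be generated by $Z_{i,1},\dots,Z_{i,k}$ and by all Helmert variables of the other arms.

A standard normal $Z$ has $\mathbb Ee^{-\theta Z^2/2}=(1+\theta)^{-1/2}$. So $M_{i,k}(z)$ is a mean-one martingale in $k$. Also $M_{i,k}(z)\le e$ when $z\ge k$. By Tonelli's theorem,
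$$\mathbb E[G_{i,k+1}\mid\mathcal F^i_k]=\int_0^{k+1}M_{i,k}(z)\,dz\le G_{i,k}+e .$$

Whether Arm-$i$ receives a $(k+2)$-th pull is determined by $\mathcal F^i_k$. Hence $\kappa_i=\min\{N_i,n_i-1\}$ is a bounded stopping time. Optional stopping for the supermartingale $G_{i,k}-ek$ gives
$$\sum_i\mathbb E\,G_{i,\kappa_i}\le e\sum_i\mathbb E\,\kappa_i\le eB.\tag{12}$$

**Step 3: the potential dominates the error.** Let $1\le k\le B$, $u=\log(B/(\delta k))\ge1$ and $\ell=\ell(k)$. For $z\in[k/\ell,k]$ we have $e^{2/z}-1\le y_k$. Therefore
$$e^{y_kQ_{i,k}/2}\,G_{i,k}\ \ge\ \int_{k/\ell}^ke^{k/z}\,dz\ =\ k\int_1^\ell\frac{e^v}{v^2}\,dv\ \ge\ k\,\frac{e^\ell-e}{\ell^2}.$$
Now $e^\ell=e^6u^2e^u$, $e\le u^2e^u$ and $\ell\le7u$. So the right side is at least $\frac{e^6-1}{49}\,ke^u\ge2eB/\delta$. That is,
$$e^{-y_kQ_{i,k}/2}\le\frac{\delta}{2eB}\,G_{i,k}.\tag{13}$$

On $E$ we have $\kappa_i=N_i\le B$. Combining (11), (13) and (12) gives the bound $\delta/2$. ∎

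### C.3 Proof of Lemma 7

Put $m_i=w_i\,\ell(w_i)$. Note that $m_i\ge w_i$.

**Step 1: the targets $m_i$ fit in the budget.** The hypothesis gives $w_i\le W\le B_g/g\le B$ and $T\le B$. Jensen's inequality for the concave function $\Lambda$ gives
$$\sum_im_i\le W\Lambda\Big(\frac TW+\log\frac BW\Big)\le T+W\Big(3\log\frac BW+8\Big).$$
The second step uses $T/W+\log(B/W)\le2B/W$.

The map $x\mapsto x(3\log(B/x)+8)$ increases on $(0,B]$. Also $B\le448B_g$ and $3\log448+8<27$. Hence
$$\sum_im_i\le B_g\Big(1+\frac{3\log g+27}{g}\Big)=(\sqrt B-3\sqrt A)^2.\tag{14}$$

**Step 2: the overshoot of one arm.** For an integer $k\ge m_i$, monotonicity gives $\ell(k)\le\ell(w_i)=m_i/w_i$. By convexity of the exponential,
$$y_k\le\exp\Big(\frac{m_i}k\cdot\frac2{w_i}\Big)-1\le\frac{m_i}k\big(e^{2/w_i}-1\big)=\frac{m_i\varepsilon^2}{k\sigma_i^2}.$$
If $N_i>k$, then $U_{i,k}>\varepsilon^2$, and so $Q_{i,k}>k^2/m_i$. We have $k/\sqrt{m_i}-\sqrt k\ge\sqrt k-\sqrt{m_i}\ge0$. Thus (F2) gives
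$$\mathbb P(N_i-1\ge k)\le e^{-(\sqrt k-\sqrt{m_i})^2/2}.$$

Let $\xi_i=(\sqrt{N_i-1}-\sqrt{m_i})_+$. For $z>0$, the choice $k=\lceil(\sqrt{m_i}+z)^2\rceil$ shows that $\mathbb P(\xi_i\ge z)\le e^{-z^2/2}$. So $\xi_i^2$ is stochastically dominated by $\chi^2_2$.

**Step 3: the total overshoot.** Each $N_i$ depends only on the scores of Arm-$i$, so the $\xi_i$ are independent. Hence $\|\xi\|_2^2$ is dominated by $\chi^2_{2K}$. By (F2), with probability at least $1-\delta/2$,
$$\|\xi\|_2\le\sqrt{2K}+\sqrt{2\log(2/\delta)}\le\sqrt{2K}+\sqrt{3\log(1/\delta)}\le\sqrt{5A}.$$

On this event, the triangle inequality in $\mathbb R^K$ and (14) give
$$\sum_i(N_i+1)\le\Big(\sqrt{\textstyle\sum_im_i}+\|\xi\|_2\Big)^2+2K\le\Big(\sqrt B-\tfrac12\sqrt A\Big)^2+2A .$$
The right side equals $B-\sqrt{AB}+\frac94A$. This is at most $B$ because $B\ge16A$. ∎

### C.4 Proof of the Main Theorem (Theorem 4)

(a) By Lemmas 6 and 7,
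$$\mathbb P(\mathrm{WCE}\ge\varepsilon)\le\mathbb P(\mathrm{WCE}\ge\varepsilon,\ E)+\mathbb P(E^c)\le\delta .$$
For $g=h$, Lemma 1(1) gives $\max\{T,hW\}=T$.

(b) Let $\varepsilon^2$ be the right side of (6), that is,
$$\varepsilon^2=\frac{S(g+1)}{K(L+1)}\Big(e^{2K(L+1)/B_g}-1\Big).$$
Lemma 1(2) gives $\max\{T,gW\}\le B_g$, so (a) applies. ∎

## D Appendix for Sec. 5

### D.1 Proof of Theorem 8

Use the weights (3), and take
$$P_i^0=\mathcal N(0,\sigma_i^2),\qquad P_i^\pm=\mathcal N(\pm\varepsilon,\ \sigma_i^2+\varepsilon^2),\qquad q_i=\frac\eta{20}\cdot\frac{\sigma_i^2}{\sigma_i^2+\varepsilon^2}.$$

**The moment condition.** Put $a=\varepsilon^2/(\sigma_i^2+\varepsilon^2)$. Then $a\le-\log(1-a)=2/w_i$. At the score $\sigma_iZ$,
$$\log\frac{dP_i^0}{dP_i^\pm}=\frac1{w_i}+\frac a2(1-Z^2)\mp\sqrt{a(1-a)}\,Z .$$
A Gaussian integral gives
$$\log\mathbb E_{P_i^0}\Big[\Big(\frac{dP_i^0}{dP_i^\pm}\Big)^{\eta}\Big]=\frac\eta{w_i}+\frac{\eta a-\log(1+\eta a)}2+\frac{\eta^2a(1-a)}{2(1+\eta a)}.$$
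The last two terms sum to at most
$$\frac{\eta^2a^2}4+\frac{\eta^2a(1-a)}2\le\frac{\eta^2a}2\le\frac{\eta^2}{w_i}.$$
So (4) holds.

**The family $\mathcal A$.** Let $d_i=\delta w_i/W$, and let $\Delta_i$ be as in Lemma 1(3). Let $\mathcal A$ consist of the sets $J$ with
$$|J|\le\eta K,\qquad|J|\le\eta S/\varepsilon^2,\qquad\sum_{i\in J}\Delta_i\log\frac1{d_i}\le\eta T .$$
This family is closed under taking subsets. We have
$$q_i\le\frac\eta{20},\qquad q_i\le\frac{\eta\sigma_i^2}{20\varepsilon^2},\qquad q_i\Delta_i\le\frac{\eta w_i}{20}.$$
By Markov's inequality, each of the three conditions fails with probability at most $1/20$. Thus $\mathbb P(J\in\mathcal A)\ge3/4$.

**Sets in $\mathcal A^+$ give profiles in $\mathcal V_\eta$.** The bound on the number of changed arms is immediate. For $J\in\mathcal A$, let $w'$ be the perturbed weights and $W'$ their sum. Taking $p=w/W$ in (2) gives $\Phi(w')\le(1+\eta)T$.

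Perturbing one more arm $j$ adds at most $3$ to its weight. Call the resulting vector $w''$. In (2), take $p_i=\big(w'_i/W'+\eta\,\mathbf 1(i=j)\big)/(1+\eta)$. Since $W'\le\Phi(w')$,
$$\Phi(w'')\le\Phi(w')+W'\log(1+\eta)+3\log\frac{1+\eta}{\eta\delta}\le(1+\eta)^2T+3\log\frac2{\eta\delta}.$$
Finally, $(1+\eta)^2\le1+3\eta$.

**Conclusion.** Lemma 3 now applies. By (3),
$$\sum_iw_i\log\frac1{q_i}=W\log\frac{20}\eta+2K\le\frac{3W}\eta+2K .$$
Hence $(1+\eta)B\ge(1-\eta)T-25W/\eta-2K$. Dividing by $1+\eta$ proves the theorem. ∎

### D.2 Proof of Corollary 9

Theorem 8 and $W\le T/h$ give $B\ge(1-27/\sqrt h)\,T-2K=(1-o(1))T$.

For the upper bound, let $\tau\in\mathcal V_\eta$. Since $\log(2/(\eta\delta))\le2A=o(T)$, we have $T(\tau,\varepsilon)\le(1+o(1))T$. By Lemma 1,
$$W(\tau,\varepsilon)\le W+3(1+S/\varepsilon^2)\le3W+3 .$$
Take $g=\sqrt{\min\{h,T\}}$, which tends to infinity. Then
$$gW(\tau,\varepsilon)\le3T/\sqrt h+3\sqrt T=o(T).$$
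These bounds are uniform in $\tau$. Also $B_g=(1-o(1))B$ uniformly over $B\ge T$. So Theorem 4(a) applies to every such $\tau$ at a common budget $(1+o(1))T$. ∎

### D.3 Proof of Corollary 10

The assumptions give $B/K=2L/r\to\infty$ and $B/\log(1/\delta)\ge2K/r\to\infty$. Hence $B/A\to\infty$ and $B_L=(1-o(1))B$.

**Upper bound.** Theorem 4(b) with $g=L$ shows that TUCK is correct on the whole class at squared accuracy
$$\frac SK\Big(e^{2K(L+1)/B_L}-1\Big)=\frac SK\Big(e^{(1+o(1))r}-1\Big).$$
Since $r=o(\log K)$, this also gives $\varepsilon_*^2=o(S)$.

**Lower bound.** Theorem 2(b) gives $\varepsilon_*>0$. Fix $\eta\in(0,1/4)$ and any $\varepsilon\in(\varepsilon_*,2\varepsilon_*]$. Take the flat profile $\sigma_i^2=S/((1+2\eta)K)$.

Every profile in $\mathcal V_\eta(\sigma,\varepsilon)$ has total variance at most $\frac{1+\eta}{1+2\eta}S+\varepsilon^2$. This is at most $S$ for large $K$, so Theorem 8 applies. For the flat profile, $T=WL$ and
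$$W=\frac{2K}{\log\big(1+(1+2\eta)K\varepsilon^2/S\big)}\ge\frac{2K}{(1+2\eta)\log(1+K\varepsilon^2/S)}.$$
Therefore, for large $K$,
$$\log\Big(1+\frac{K\varepsilon^2}S\Big)\ \ge\ \frac{1-2\eta-25/(\eta L)}{1+2\eta}\cdot\frac{2KL}{B+2K}.$$
Let $\varepsilon\downarrow\varepsilon_*$, then $K\to\infty$, then $\eta\downarrow0$. This gives $\log(1+K\varepsilon_*^2/S)\ge(1-o(1))\,r$, which matches the upper bound. ∎
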